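# The Work a Re-used Noisy Computer Must Waste on an Unknown User

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computer tuned to one distribution over inputs generally wastes work when it is run on another. I ask how much must be wasted, in the worst case, when a stochastic map $\pi$ between finite sets is run $n$ times on independent inputs from one unknown distribution. The computer may learn its user, but must finish with its memory reset. For ideal quasi-static computers that can read their outputs until that reset, I prove that the answer for every fixed $\pi$ is $k_BT[\kappa\ln n+m\ln\ln n+O(1)]$. I give explicit formulas for $\kappa$, a multiple of $1/4$, and for the integer $m$. One prior achieves this for all maps. Counting the parameters that $\pi$ destroys can give the wrong $\kappa$: a bit copied with a small fixed error probability loses no parameter, yet has $\kappa=1/4$. I also show that the waste stays bounded exactly when each input has an output that no other input can produce, and that computing $\kappa$ is NP-hard.

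---

Landauer's bound [1] gives the work needed to erase a bit. Wolpert [2] extended it to arbitrary stochastic maps $\pi$, and observed that a computer attaining the extended bound is tuned to its *user*, i.e., to the distribution over its inputs. If the user is random, the designer pays a penalty, equal to the drop in "entropic variance" from input to output. The underlying mismatch cost was later derived for general physical processes [3]. Recently Yousef, Ansbacher and Wolpert [4] showed that for a single use, the smallest worst-case mismatch cost is the largest conditional entropy of the input given the output.

Ref. [2] treats computers that are re-used, and it treats uncertainty about the user. It does not ask what happens when *the same unknown user keeps coming back*. A computer that repeats one fixed process pays its mismatch cost on every cycle. A computer with memory can do better by learning the user. However, it must eventually erase what it has learned. How much waste is unavoidable?

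Parts of the answer are known. For erasure and work extraction, the problem reduces to universal data compression [5,6]. There each unknown parameter costs $\frac12\ln n$ [9–11]. Quantum protocols that are optimal to leading order in $n$ for every unknown IID input exist for work extraction [7] and, up to decoherence, for time-covariant channels [8]. These results suggest that a general map should cost $\frac12\ln n$ for each parameter of the user that cannot be recovered from the output distribution.

In this paper I show that this guess fails for noisy maps, and I find the correct law up to a bounded term. The lower bound holds for every computer obeying the second law in the setting below. The matching upper bound uses the ideal operations of [2], and requires that outputs remain readable until the memory is reset.

Expansions in $\ln n$ and $\ln\ln n$ with rational coefficients are familiar from singular learning theory [12], where they describe a fixed prior and a fixed true distribution. Here the computer is optimized, and the worst user is allowed to change with $n$. The proof combines the standard use of Hellinger geometry to estimate mutual information [13] with a decomposition into scales, in the spirit of power counting for Feynman integrals [14].

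*Problem setup* — Let $\pi(y\mid x)$ be a stochastic map from a finite set $X$ of $d\ge2$ inputs to a finite set $Y$ of outputs. I assume that each output can be produced by some input. I write $\pi_x$ for the column $\pi(\cdot\mid x)$, and $\Pi$ for $n$ independent applications of $\pi$. Shannon entropy, mutual information and KL divergence are $S$, $I$ and $D$. Work is measured in units of $k_BT$.

A **computer** is a process, coupled to one heat bath, that replaces an input tape $\mathbf x\in X^n$ by an output tape $\mathbf y\sim\Pi(\cdot\mid\mathbf x)$. Any memory it uses starts and ends blank. All logical states have the same energy and internal entropy. Let $\omega(\mathbf x)$ be its expected work on input $\mathbf x$. The second law requires

$$
\sum_{\mathbf x}P(\mathbf x)\,\omega(\mathbf x)\ \ge\ S(P)-S(\Pi P)\quad\text{for every distribution }P\text{ on }X^n. \tag{1}
$$

My lower bounds use only Eq. (1). Conversely, for any full-support **prior** $G$ on $X^n$, the quasi-static construction of [2] is a computer with

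$$
\omega_G(\mathbf x)=-\ln G(\mathbf x)+\sum_{\mathbf y}\Pi(\mathbf y\mid\mathbf x)\ln(\Pi G)(\mathbf y). \tag{2}
$$

A **user** is a distribution $p$ on $X$, and supplies the IID input distribution $p^n$. For a designer who knows $p$, the infimum of the expected work is $n[S(p)-S(\pi p)]$. So I define the **waste** and its minimax value by

$$
\Sigma_\omega(p)=\mathbb E_{p^n}[\omega]-n[S(p)-S(\pi p)],\qquad
\Delta_n=\inf_\omega\sup_p\Sigma_\omega(p). \tag{3}
$$

For the computer in Eq. (2), the waste is the mismatch cost $D(p^n\|G)-D((\pi p)^n\|\Pi G)$.

Suppose that the user $\Theta$ is drawn once from a distribution $\mu$, and write $\mathbf X,\mathbf Y$ for the resulting tapes. Applying Eq. (1) to the distribution of $\mathbf X$ gives

$$
\mathbb E_\mu[\Sigma_\omega(\Theta)]\ \ge\ I(\Theta;\mathbf X)-I(\Theta;\mathbf Y). \tag{4}
$$

The right side is the drop in entropic variance of [2], evaluated for the whole tape. It is the information about the user that is present in the inputs but missing from the outputs.

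*The minimal waste* — Say that $B\subseteq X$ is a **cover** if every output can be produced by some input in $B$. Let $r(B)$ be the rank of the columns $\{\pi_x:x\in B\}$, and define

$$
s(B)=|B|-2r(B),\qquad s^*=\max_{B\text{ a cover}}s(B),\qquad \kappa=\frac{d+s^*}{4}. \tag{5}
$$

A cover with $s(B)=s^*$ is **critical**. A step $B\subsetneq B'$ is **silent** if there are two users, with supports exactly $B$ and $B'$, that have the same output distribution. Let $m$ be the largest number of silent steps $B_{i-1}\subsetneq B_i$ in any chain $B_0\subsetneq\dots\subsetneq B_k$ of critical covers.

Finally, let $\mu_J$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution over users, and let $G_J=\int p^n\,d\mu_J(p)$ be the Krichevsky–Trofimov prior [9].

**Main result.** *For every fixed $\pi$ in the setting above, as $n\to\infty$,*

$$
\boxed{\ \Delta_n=\kappa\ln n+m\ln\ln n+O(1).\ } \tag{6}
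$$

*The same expansion holds for the worst-case waste of the computer with prior $G_J$, and for the supremum over $\mu$ of the right side of Eq. (4). The bounded terms may depend on $\pi$.*

The proof has two parts. For $u\in\mathbb R_{\ge0}^X$, put $\Phi(u)_y=\big(\sum_x\pi(y\mid x)u_x^2\big)^{1/2}$. With $R=\sqrt d+\sqrt{|Y|}$ and Euclidean norms, define

$$
V_n=\sup_{\beta\ge0,\ |\beta|=\sqrt n}\ \operatorname{vol}\{u\ge0:\ |\Phi(u)-\beta|\le R\}.
$$

Roughly, $V_n$ counts the users that can be told apart from their inputs but not from their outputs. In the Supplementary Material (SM) I first show that each of the three quantities in the main result equals

$$
\ln V_n+O(1), \tag{7}
$$

with constants that depend only on $d$ and $|Y|$. I then show that, up to constant factors depending on $\pi$,

$$
V_n\asymp n^{\kappa}(\ln n)^m. \tag{8}
$$

For intuition about the quarter, consider a bit that is flipped with fixed probability $0<\epsilon<\frac12$. Take the users whose expected number of input 1's, $\lambda$, is at most $\sqrt n$. The inputs determine $\sqrt\lambda$ to within about one unit, so they distinguish about $n^{1/4}$ of these users. The number of output 1's fluctuates by order $\sqrt n$, so the outputs distinguish only a bounded number of them. About $\frac14\ln n$ nats are therefore lost.

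*Resetting the memory* — The computer with prior $G_J$ need not delay its outputs or store all its inputs. It can be built from logically reversible steps, which are free, and two ideal operations of [2]:

- Writing a sample of $\pi_x$ to a blank register, given a stored $x$, costs $-S(\pi_x)$.
- Resetting a register that holds $v$ costs $-\ln g(v)$, where $g$ is a guessed distribution that may depend on other registers.

The computer keeps a table $N(x,y)$ counting the input–output pairs seen so far. In each cycle it writes the output $y$ and updates the table. It then resets the input register using the guess $g(x)\propto N(x,y)$. After the last cycle it resets the table, using the posterior of $N$ given $\mathbf y$ under $G_J$.

The costs of the input resets add up to
$$
\ln\frac{\prod_y\big(\sum_xN(x,y)\big)!}{\prod_{x,y}N(x,y)!}.
$$
This is the logarithm of the number of input tapes consistent with $N$ and $\mathbf y$. Those tapes are equally probable under the posterior, since $G_J$ is exchangeable. So all the resets together cost $-\ln G_J(\mathbf x\mid\mathbf y)$. Adding the cost of writing the outputs and using Bayes' theorem gives Eq. (2). The table occupies $O(\log n)$ bits, and past outputs are read only in the final reset.

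*Particular computations* — Taking $B=X$ in Eq. (5) gives $\kappa\ge[d-r(X)]/2$, the value suggested by counting parameters. For deterministic $\pi$, every cover has rank $|Y|$, so $X$ is the only critical cover. Then $\kappa=(d-|Y|)/2$ and $m=0$, as expected from universal coding. Perfect erasure has $\kappa=(d-1)/2$.

Now suppose that the columns of $\pi$ are linearly independent, so that the output distribution identifies the user. Then $s(B)=-|B|$, and the critical covers are the covers of smallest size. Writing $c_{\min}$ for that size,

$$
\Delta_n=\frac{d-c_{\min}}{4}\,\ln n+O(1). \tag{9}
$$

This has three consequences.

First, *every invertible stochastic matrix with positive entries has $\kappa=(d-1)/4$, half the value for perfect erasure.* This includes $\pi=e^{tW}$ for every irreducible rate matrix $W$ and every finite $t>0$, whatever the rates.

Second, *for arbitrary $\pi$, the waste $\Delta_n$ is bounded if and only if each input has an output that no other input can produce. Otherwise $\kappa\ge\frac14$.* Indeed, if each input has such an output, then the columns are independent and $c_{\min}=d$. If $x$ has none, then $X\setminus\{x\}$ is a cover, and so $s^*\ge-(d-1)$.

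Third, *computing $\kappa$ from a rational matrix $\pi$ is NP-hard.* Given a graph without isolated vertices, let $\pi$ stay at the current vertex with probability $2/3$ and otherwise move to a uniformly chosen neighbor. This matrix is strictly diagonally dominant by columns, hence invertible. Its covers are the dominating sets of the graph. So $d-4\kappa$ is the domination number, which is NP-hard to compute [15].

The double logarithm already appears with three inputs. Let $\pi$ copy the inputs $0$ and $1$, and answer a third input $*$ with a fair coin. The critical covers are $\{*\}$ and $\{0,1,*\}$. The step between them is silent, since the uniform users on both sets produce a fair coin. Therefore $\Delta_n=\frac12\ln n+\ln\ln n+O(1)$. For a disjoint union of $j$ copies, a critical cover makes one of these two choices in each copy, and $m=j$. So every non-negative integer occurs as $m$.

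The coefficient $\kappa$ is discontinuous in $\pi$, but Eq. (7) is uniform in $\pi$ and can resolve the crossovers. For example, let $\pi$ apply a permutation of $X$ and then, with probability $\epsilon$, replace the result by a uniformly random symbol. In the SM I show that for all $n\ge1$ and $0\le\epsilon\le1$,

$$
\Delta_n=\frac{d-1}{4}\,\ln\min\left\{n^2,\ \frac{1+n\epsilon}{(1-\epsilon)^2}\right\}+O(1), \tag{10}
$$

with a constant depending only on $d$. (At $\epsilon=1$ the minimum is $n^2$.) For weak noise, the waste is thus set by the expected number of faults over the life of the computer.

*Implications for computers and organisms* — As noted in [2], noise can lower the minimal work for a known user by an amount proportional to $n$. The results here show that noise can also make that minimum harder to approach when the user is unknown. What matters is whether errors announce themselves. A reversible gate that sometimes outputs a failure flag has bounded minimax waste. The same gate with unflagged uniform errors, at any fixed positive rate, does not. This also applies to an organism in a fixed but unknown environment, to the extent that its stimuli are IID and its responses follow a fixed map.

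Two limitations remain. Eq. (6) is a worst-case statement, and the users in its lower bound depend on $n$. It does not describe the waste for a typical fixed user. In addition, if outputs are lost to the computer as soon as they are produced, Eq. (6) is still a lower bound, but I have not determined the optimal waste.

---

# Supplementary Material

Squares, square roots and integer parts of vectors are taken coordinatewise. The letters $c,C$ denote positive constants that may change from line to line. In Sections I and IV they depend only on the alphabet sizes. In Sections II and III they may depend on $\pi$, but never on $n$ or $\beta$.

## I. Derivation of Eq. 7 of the main text

Give each user $p$ an **input cell** $a(p)=\lfloor\sqrt{np}\rfloor$ and an **output cell** $b(p)=\lfloor\sqrt{n\pi p}\rfloor$. Define
$$
K_n=\max_b\ \big|\{a(p):b(p)=b\}\big|.
$$
I will show that $K_n\asymp V_n$ and that

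$$
\ln K_n-C\ \le\ \sup_\mu\,[I(\Theta;\mathbf X)-I(\Theta;\mathbf Y)]\ \le\ \Delta_n\ \le\ \sup_p\Sigma_{\omega_{G_J}}(p)\ \le\ \ln K_n+C. \tag{11}
$$

The two middle inequalities follow from Eqs. (3) and (4).

**Cells and volume.** Since $\pi$ is stochastic, $|\Phi(u)|=|u|$. Each coordinate of $\Phi$ is a seminorm, so
$$
|\Phi(u)-\Phi(u')|^2\le\sum_{x,y}\pi(y\mid x)(u_x-u'_x)^2=|u-u'|^2.
$$
Also $\Phi(\sqrt{np})=\sqrt{n\pi p}$.

Take a user $p_0$ whose output cell attains $K_n$, and put $\beta=\sqrt{n\pi p_0}$. If $b(p)=b(p_0)$, then every $u$ in the cube $a(p)+[0,1)^X$ satisfies $|\Phi(u)-\beta|\le R$. Hence $K_n\le V_n$.

Conversely, suppose that $|\beta|=\sqrt n$ and $|\Phi(u)-\beta|\le R$. Then $\big||u|-\sqrt n\big|\le R$, so some user $p$ has $|u-\sqrt{np}|\le R$. That user has $|\sqrt{n\pi p}-\beta|\le2R$. Users with this last property occupy at most $C$ output cells, and hence at most $CK_n$ input cells. Since $u$ is within $R+\sqrt d$ of one of these lattice points, $V_n\le CK_n$.

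**Two facts about samples.** Let $q$ be a distribution on $\ell$ letters, let $\lambda=nq$, and let $M$ be the vector of letter counts in $n$ draws from $q$. We have $\mathbb E e^{\alpha M_i}\le\exp[\lambda_i(e^\alpha-1)]$. So Chernoff's bound on either tail of $M_i$, at threshold $\nu\ge0$, has exponent at least
$$
\nu\ln(\nu/\lambda_i)-\nu+\lambda_i\ \ge\ (\sqrt\nu-\sqrt{\lambda_i})^2.
$$
Thus $\Pr(|\sqrt{M_i}-\sqrt{\lambda_i}|\ge t)\le2e^{-t^2}$. Put $\xi=\lfloor\sqrt M\rfloor-\lfloor\sqrt\lambda\rfloor$. Applying the tail bound to a coordinate of $z$ of largest modulus gives

$$
\Pr(\xi=z)\le Ce^{-c|z|^2}\qquad(z\in\mathbb Z^\ell). \tag{12}
$$

This bound survives averaging over $q$. It bounds the second moment of the lattice vector $\xi$, and so implies $S(\xi)\le C$.

Next suppose that $\lfloor\sqrt{nq}\rfloor=b$. Put $\nu_i=(b_i+1)^2$ and $\tilde q=\nu/\sum_i\nu_i$. Using $\ln t\le t-1$ twice, and then $0\le\nu_i-\lambda_i\le2\sqrt{\nu_i}$,

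$$
nD(q\|\tilde q)\le\sum_i\Big[\lambda_i\ln\frac{\lambda_i}{\nu_i}-\lambda_i+\nu_i\Big]\le\sum_i\frac{(\nu_i-\lambda_i)^2}{\nu_i}\le4\ell. \tag{13}
$$

Note that $\tilde q$ depends on $q$ only through $b$.

**The first inequality in Eq. (11).** Let $\mu$ be uniform on $K_n$ users that have a common output cell and distinct input cells. By Eq. (13),
$$
I(\Theta;\mathbf Y)\le\mathbb E_\mu\, nD(\pi\Theta\|\tilde q)\le4|Y|.
$$
Form $\xi$ from the input counts. Together, $\mathbf X$ and $\xi$ determine $a(\Theta)$, and hence $\Theta$. So $S(\Theta\mid\mathbf X)\le S(\xi)\le C$, which gives $I(\Theta;\mathbf X)\ge\ln K_n-C$.

**The last inequality in Eq. (11).** The Krichevsky–Trofimov bound [9] states that, for all users $p$ and all $n\ge1$,

$$
D(p^n\|G_J)\le\tfrac{d-1}{2}\ln n+C. \tag{14}
$$

Under $\mu_J$, the vector $\sqrt p$ is uniform on the positive part of the unit sphere. An input cell corresponds to a subset of that sphere of diameter at most $\sqrt{d/n}$, so it has probability at most $Cn^{-(d-1)/2}$. Each output cell therefore has probability at most $CK_nn^{-(d-1)/2}$.

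Let $Z=\lfloor\sqrt M\rfloor$, where $M$ now counts the outputs. By Eq. (12), for every $z$,
$$
(\Pi G_J)(Z=z)\le\sum_b\mu_J\{b(p)=b\}\,Ce^{-c|z-b|^2}\le CK_nn^{-(d-1)/2}.
$$
Under any single user, $Z$ is a translate of $\xi$, so $S(Z)\le C$. By data processing,
$$
D((\pi p)^n\|\Pi G_J)\ \ge\ -S(Z)-\ln\max_z(\Pi G_J)(Z=z)\ \ge\ \tfrac{d-1}{2}\ln n-\ln K_n-C.
$$
Subtracting this from Eq. (14) completes the proof of Eq. (11), and so of Eq. (7).

## II. Derivation of the upper bound in Eq. 8 of the main text

I will use the following description of silent steps. For nonempty $B$,

$$
B\subsetneq B'\text{ is silent}\iff\text{some }v\in\ker\pi\text{ is supported in }B'\text{ and is strictly positive on }B'\setminus B. \tag{15}
$$

Given the two users, take $v$ to be their difference. Conversely, the entries of any $v\in\ker\pi$ sum to zero. So if $p$ is uniform on $B$, then $p$ and $p+\alpha v$ are the required users for small $\alpha>0$.

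Fix $\beta$, and let $F=\{u\ge0:|\Phi(u)-\beta|\le R\}$. Split $F$ into $d!$ pieces according to the order of the coordinates. It suffices to bound the volume of one piece, say the one where $u_1\ge\dots\ge u_d$.

**Step 1: integrating out a cover.** Call $x$ a *pivot* if it can produce an output $y(x)$ that no input $x'<x$ can produce. Let $H$ be the set of pivots, and let $E=X\setminus H$. Then $H$ is a cover. The matrix $\pi(y(x)\mid x')$, for $x,x'\in H$, is triangular with positive diagonal, so $r(H)=|H|$.

For a pivot $x$, the function $\Phi_{y(x)}$ depends only on $u_x,\dots,u_d$. Whenever $u_x$ is the largest of these,
$$
\frac{\partial\Phi_{y(x)}}{\partial u_x}=\frac{\pi(y(x)\mid x)\,u_x}{\Phi_{y(x)}}\ge\frac{\pi(y(x)\mid x)}{\sqrt d}.
$$
So given $u_{x+1},\dots,u_d$, the coordinate $u_x$ is confined to an interval of length at most $C$. Integrate over the pivots in increasing order of $x$. This shows that each section of the piece at fixed $(u_x)_{x\in E}$ has volume at most $C$. If $E$ is empty we are done, since $\kappa\ge0$.

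On $F$ we have $|u|\le\sqrt n+R$, and hence $|\pi u^2-\beta^2|\le C\sqrt n$. Let $Q$ be the orthogonal projection whose kernel is the span of $\{\pi_x:x\in H\}$. Put
$$
w_x=Q\pi_x,\qquad t_x=u_x^2/\sqrt n\quad(x\in E),\qquad \zeta=Q\beta^2/\sqrt n.
$$
A section is empty unless

$$
0\le t_x\le C\sqrt n\quad(x\in E),\qquad\Big|\sum_{x\in E}t_xw_x-\zeta\Big|\le C. \tag{16}
$$

The volume of the piece is therefore at most $Cn^{|E|/4}J$, where $J$ is the integral of $\prod_{x\in E}t_x^{-1/2}$ over the region (16).

For $A\subseteq E$, the vectors $\{w_x:x\in A\}$ have rank $\rho(A)=r(H\cup A)-|H|$. Put $\sigma=s^*+|H|$. Since $H\cup A$ is a cover,

$$
|A|-2\rho(A)=s(H\cup A)+|H|\le\sigma, \tag{17}
$$

with equality exactly when $H\cup A$ is critical.

**Step 2: the contribution of one box.** Choose an integer $L=\frac12\log_2n+O(1)$ such that $1+t_x<2^{L+1}$ throughout the region (16). Divide the region using the boxes
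$$
2^{\ell_x}\le1+t_x<2^{\ell_x+1},\qquad\ell_x\in\{0,\dots,L\}.
$$
A box is determined by its level sets $A_j=\{x\in E:\ell_x\ge j\}$, for $1\le j\le L$. Call level $j$ *bad* if $H\cup A_j$ is not critical, and let $h$ be the number of bad levels.

Select a basis $\{w_x:x\in\Gamma\}$ of the span of the $w_x$ greedily, in decreasing order of $\ell_x$. Then $|\Gamma\cap A_j|=\rho(A_j)$ for all $j$.

Once the coordinates outside $\Gamma$ are fixed, Eq. (16) confines each $t_x$ with $x\in\Gamma$ to an interval of length at most $C$. Such a coordinate contributes a factor of at most $C2^{-\ell_x/2}$ to the integral. (For $\ell_x=0$, use $\int_0^1t^{-1/2}dt=2$.) Each remaining coordinate contributes at most $C2^{\ell_x/2}$. Moreover, by Eq. (17),
$$
\sum_{x\in E}\ell_x-2\sum_{x\in\Gamma}\ell_x=\sum_{j=1}^L\big[|A_j|-2\rho(A_j)\big]\le\sigma L-h.
$$
So the box contributes at most $C2^{(\sigma L-h)/2}$ to $J$.

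**Step 3: counting boxes.** I claim that at most $C(h+1)^{d+1}L^m$ boxes with $h$ bad levels meet the region (16).

The sequence $A_L\subseteq\dots\subseteq A_1$ consists of at most $d+1$ runs of equal sets. Let $g$ be a large constant integer, chosen below. Call a run *long* if its levels are not bad and it has more than $g$ of them. Every other run has length at most $h+g$.

Fix the list of distinct sets, the choice of which runs are long, and the lengths of the other runs. There are at most $C(h+g+1)^{d+1}$ choices of these data. If there are no long runs, the data determine the box.

Otherwise, let $j_0>\dots>j_k$ be the highest levels of the long runs, and put $B_i=H\cup A_{j_i}$. The $B_i$ form a chain of critical covers. The fixed data determine $j_0$, and together with $j_1,\dots,j_k$ they determine the box. For $i\ge1$:

- If $x\in B_i\setminus B_{i-1}$, then $\ell_x=j_i+e_x$, where $e_x\ge0$ is determined by the fixed data.
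- If $x\notin B_i$, then $\ell_x<j_i-g$.
- We have $j_i>g$.

At most $m$ of the steps $B_{i-1}\subsetneq B_i$ are silent. For each of those, allow all $L$ values of $j_i$.

For a step that is not silent, I use Stiemke's lemma [16]. It states that if no strictly positive combination of finitely many given vectors vanishes, then some linear functional is non-negative on all of them and positive on at least one. By Eq. (15), it applies to $\{\pi_x:x\in B_i\setminus B_{i-1}\}$ modulo the span of the columns in $B_{i-1}$.

We obtain a functional $\varphi$ on $\mathbb R^Y$ such that $\varphi(\pi_x)=0$ on $B_{i-1}$ and $\varphi(\pi_x)\ge0$ on $B_i\setminus B_{i-1}$, with at least one strict inequality. Fix one such $\varphi$ for each of the finitely many pairs of sets. Since $H\subseteq B_{i-1}$, we have $\varphi(w_x)=\varphi(\pi_x)$. At any point of the box that satisfies Eq. (16),
$$
\varphi(\zeta)=\sum_{x\in B_i\setminus B_{i-1}}t_x\,\varphi(\pi_x)+O(2^{j_i-g}),
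$$
where the implied constant does not depend on $g$.

Let $e$ be the largest $e_x$ among the terms with $\varphi(\pi_x)>0$. The sum lies between $c2^{j_i+e}$ and $C2^{j_i+e}$, with constants that are also independent of $g$. Choose $g$ large enough that the error is at most half the sum. Then $2^{j_i+e}\asymp\varphi(\zeta)$. Since $e$ and $\zeta$ are fixed, this leaves at most $C$ values of $j_i$. The claim follows.

**Step 4: summing.** Steps 2 and 3 give
$$
J\le C\,2^{\sigma L/2}L^m\sum_{h\ge0}(h+1)^{d+1}2^{-h/2}\le Cn^{\sigma/4}(\ln n)^m.
$$
Since $|E|+\sigma=d+s^*=4\kappa$, Step 1 now gives $V_n\le Cn^\kappa(\ln n)^m$.

## III. Derivation of the lower bound in Eq. 8 of the main text

Take a chain $B_0\subsetneq\dots\subsetneq B_k$ of critical covers with $m$ silent steps. Set $B_{k+1}=X$, $E_0=B_0$, and $E_i=B_i\setminus B_{i-1}$ for $1\le i\le k+1$. The last of these sets may be empty. Throughout, $n$ is large.

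**Many users with one output distribution.** For each silent step $i\le k$, let $v^i$ be a vector given by Eq. (15). For all other $1\le i\le k+1$, let $v^i$ be the indicator vector of $E_i$.

Fix exponents
$$
1>\alpha_1^+>\alpha_1^->\dots>\alpha_k^+>\alpha_k^->\tfrac12.
$$
Put $\tau_0=n$ and $\tau_{k+1}=\sqrt n$. For each non-silent step $i\le k$, put $\tau_i=n^{\alpha_i^+}$. For each silent step, let $\tau_i$ be any power of $8$ in $[n^{\alpha_i^-},n^{\alpha_i^+}]$. There are at least $c(\ln n)^m$ such choices of scales. For each choice, define
$$
\lambda=\gamma\mathbf 1_{B_0}+\sum_{i=1}^{k+1}\tau_iv^i,
$$
with $\gamma$ chosen so that $\sum_x\lambda_x=n$.

The vectors $v^i$ for the silent steps lie in $\ker\pi$ and sum to zero. So neither $\gamma$ nor $\pi\lambda$ depends on the choice of scales. Since $v^i$ is supported in $B_i$ and $\tau_{i+1}=o(\tau_i)$, we have, uniformly over the choices,

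$$
\lambda_x=(1+o(1))\,\frac n{|B_0|}\quad(x\in E_0),\qquad
\lambda_x=(1+o(1))\,\tau_iv^i_x\quad(x\in E_i,\ i\ge1). \tag{18}
$$

In particular $\lambda>0$. Put $\beta=\sqrt{\pi\lambda}$. Then $|\beta|=\sqrt n$. Because $B_0$ is a cover, $\beta_y\ge c_1\sqrt n$ for all $y$, for some constant $c_1>0$.

For each choice of scales, let
$$
U_\lambda=\Big\{\sqrt{\lambda+\delta}\ :\ |\delta_x|\le\lambda_x/2\text{ for all }x,\ \ |\pi\delta|\le c_1\sqrt n\Big\}.
$$
Every $u\in U_\lambda$ satisfies $|\Phi(u)-\beta|\le|\pi\delta|/\min_y\beta_y\le1\le R$.

These sets are disjoint. Indeed, if two choices differ in $\tau_i$, then by Eq. (18) their values of $\lambda_x$ for $x\in E_i$ differ by a factor of at least $8-o(1)$, which exceeds $3$. So it remains to show that $\operatorname{vol}U_\lambda\ge cn^\kappa$.

**The volume of one set.** Choose $\Gamma\subseteq X$ so that, for each $i$, the columns in $\Gamma\cap B_i$ form a basis for the span of the columns in $B_i$. For $x\in\Gamma$, let $\eta^x$ be the unit vector at $x$. For $x\in E_i\setminus\Gamma$, let $\eta^x\in\ker\pi$ have entry $1$ at $x$ and be otherwise supported in $\Gamma\cap B_i$. The vectors $\eta^x$ form a basis of $\mathbb R^X$ with determinant $1$.

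Consider $\delta=\sum_x\theta_x\eta^x$, where
$$
|\theta_x|\le c_2\sqrt n\quad(x\in\Gamma),\qquad|\theta_x|\le c_2\tau_i\quad(x\in E_i\setminus\Gamma).
$$
Then $|\pi\delta|\le Cc_2\sqrt n$. A coordinate $x'\in E_{i'}$ receives contributions only from $x\in E_i$ with $i\ge i'$, so $|\delta_{x'}|\le Cc_2\tau_{i'}$. By Eq. (18), all these $\delta$ satisfy the conditions defining $U_\lambda$ once $c_2$ is a small enough constant.

These $\delta$ fill a volume of at least $c\,n^{r(X)/2}\prod_i\tau_i^{|E_i\setminus\Gamma|}$. On them, the Jacobian of the square root is at least $c\prod_i\tau_i^{-|E_i|/2}$. With $B_{-1}=\varnothing$,
$$
|E_i\setminus\Gamma|-\tfrac12|E_i|=\tfrac12\big[s(B_i)-s(B_{i-1})\big].
$$
This equals $s^*/2$ for $i=0$, vanishes for $1\le i\le k$, and equals $[d-2r(X)-s^*]/2$ for $i=k+1$. Hence
$$
\operatorname{vol}U_\lambda\ \ge\ c\,n^{r(X)/2}\,n^{s^*/2}\,n^{[d-2r(X)-s^*]/4}=c\,n^\kappa.
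$$
Summing over the choices of scales gives $V_n\ge cn^\kappa(\ln n)^m$. This completes the proof of Eq. (8), and with it the main result.

## IV. Derivation of Eq. 10 of the main text

Relabel the outputs so that the permutation is the identity. For a user $p$, write $u=\sqrt{np}$. Then $\sqrt{n(\pi p)_x}=f(u_x)$, where
$$
f(t)=\sqrt{(1-\epsilon)t^2+n\epsilon/d}.
$$
Put
$$
U=\min\big\{\sqrt n,\ (1+n\epsilon)^{1/4}(1-\epsilon)^{-1/2}\big\}\ \ge\ 1.
$$
By Eq. (11), it suffices to show that $K_n\asymp U^{d-1}$, with constants depending only on $d$.

**Upper bound.** Suppose that two users share an output cell, so that $|f(u_x)-f(u'_x)|\le1$ for every $x$. The function $f$ is convex and non-decreasing on $[0,\infty)$, so $f(|u_x-u'_x|)-f(0)\le1$. It follows that
$$
(1-\epsilon)(u_x-u'_x)^2\le1+2\sqrt{n\epsilon/d}.
$$
Since also $|u_x-u'_x|\le\sqrt n$, each coordinate varies by at most $CU$ within an output cell.

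Now restrict to the users whose largest coordinate is at a given $x_0$. For two such users, $|u|=|u'|$ implies
$$
|u_{x_0}-u'_{x_0}|\le\sum_{x\ne x_0}|u_x-u'_x|\,\frac{u_x+u'_x}{u_{x_0}+u'_{x_0}}\le\sum_{x\ne x_0}|u_x-u'_x|.
$$
So the integer parts of the other $d-1$ coordinates determine that of $u_{x_0}$ up to $C$ choices. Summing over $x_0$ gives $K_n\le CU^{d-1}$.

**Lower bound.** Fix $x_0$, and let the coordinates $u_x$ with $x\ne x_0$ range freely over $[0,U/\sqrt d]$. Their squares sum to at most $U^2\le n$, so each choice defines a user. These users occupy at least $(U/\sqrt d)^{d-1}$ input cells.

We have $(1-\epsilon)U^2\le\sqrt{1+n\epsilon}$. For $x\ne x_0$, this gives $f(u_x)^2-f(0)^2\le C(1+f(0))$, and so $0\le f(u_x)-f(0)\le C$. For the remaining coordinate, $f(\sqrt n)\ge\sqrt{n/d}$ gives
$$
0\le f(\sqrt n)-f(u_{x_0})\le\frac{(1-\epsilon)U^2}{f(\sqrt n)}\le C.
$$
So these users occupy at most $C$ output cells, and one of those cells accounts for at least $cU^{d-1}$ input cells. Thus $K_n\ge cU^{d-1}$, which proves Eq. (10).
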